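\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\calN}{\mathcal N}
\newcommand{\calB}{\mathcal B}
\newcommand{\thh}{\widehat\theta}
\newcommand{\bhat}{\widehat b}
\newcommand{\ph}{\varphi}
\newcommand{\ups}{\upsilon}
\newcommand{\eps}{\varepsilon}
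\newcommand{\diag}{\operatorname{diag}}
\newcommand{\as}{\quad\text{a.s.}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\title[A Short Proof for Least-Squares Self-Tuning Regulation]{A Short Proof of Liu's Theorem on Least-Squares Self-Tuning Regulation with Unknown Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Liu's theorem on the {\AA}str{\"o}m--Wittenmark self-tuning regulator with unknown input gain, under the original hypotheses. The plant is minimum phase and satisfies a coprimeness and a degree condition, the reference is bounded, and the gain estimates never vanish. Given the reference, the noise is a martingale difference sequence with constant positive conditional variance and a bounded conditional moment of order greater than two. The theorem states that, almost surely, the loop is stable, the cumulative squared tracking residual is $O(\log n)$, and the least squares estimate is consistent if there are at least two parameters. The main step is a logarithmic lower bound for the energy of the predictable part of the output, which we prove by examining the record minima of a single ratio. The argument needs no auxiliary regression, no law of the iterated logarithm and no earlier stability theorem. Only textbook martingale results are used without proof.
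\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
The self-tuning regulator of {\AA}str{\"o}m and Wittenmark~\cite{AW73} fits a linear model by least squares (LS) and at each step applies the input that would be optimal if the fit were exact. This certainty-equivalent (CE) rule is easy to state and hard to analyze, because the estimates generate the data from which they are computed.

The plant in this paper has one input $u_n$, one output $y_n$ and noise $w_n$, related by
\begin{equation}\label{eq:plant}
 A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad n\ge0,
\end{equation}
where $z$ is the unit delay and, for given $p\ge0$ and $q\ge1$,
\[
 A(z)\triangleq1+\sum_{i=1}^pa_iz^i,\qquad B(z)\triangleq\sum_{j=1}^qb_jz^{j-1}.
\]
The controller knows none of the coefficients, not even the input gain $b_1\ne0$. Its task is to make the output follow a bounded reference.

Convergence has long been known for variants that use a stochastic gradient estimator~\cite{GRC81}, probing inputs~\cite{LW86} or weighted LS~\cite{Bercu95}. For ordinary LS and minimum-phase plants, Guo and Chen~\cite{GC91} proved stability and optimality when $b_1$ is known, and also when its estimate is modified before the controller divides by it. For the unmodified rule, Kumar~\cite{Kumar90} treated Gaussian noise and plants outside a Lebesgue null set, and Guo~\cite{Guo94,Guo95} treated coprime $A,B$ and sufficiently exciting references. Liu~\cite[Theorem~3.1]{Liu26} recently covered all bounded references, for minimum-phase plants with $A-1$ and $B$ coprime, under the degree, noise and nonvanishing conditions recalled in Section~\ref{sec:model}. The conclusion is stability, optimal tracking and, with at least two parameters, strong consistency. We know of no other proof of this theorem.

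The obstacle is that the noise alone excites every direction in parameter space except that of the true parameter $\theta$. When the reference is small, information about this direction comes only from the mistakes of the controller. Liu measures it by a Schur complement of the information matrix. The complement is bounded below by comparing two auxiliary LS regressions and then improving the resulting inequality in three rounds~\cite[Lemma~4.3]{Liu26}. The proof also uses a projection estimate for the filtered reference~\cite[Lemma~A.2]{Liu26}. From~\cite{Guo95} it takes the basic LS estimates, an excitation lemma, an iterated logarithm bound and two separate stability results.

We prove the same theorem without these auxiliary constructions and without quoting any result from adaptive control. Three changes make this possible.
\begin{enumerate}
\item We bound the diagonal entry $\mu_n$ of the information matrix in the direction $\theta$, in place of the Schur complement. If $\mu_n$ is small, then all signals up to time $n$ are automatically under control. The bound $\mu_n\gtrsim\log n$ can therefore be proved for the full sequence before anything is known about stability.
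\item We test this bound at the record minima of $\mu_n/\log n$. At such a time, $\mu_t$ varies by a factor of at most four on $[n^{1/4},n]$, so there is nothing to improve iteratively. The energy identity of the regulator's own estimator and one summation by parts give a contradiction.
\item We use coordinates in which the scale of the estimate is exactly the estimated gain divided by $b_1$, and the plant is a stable controllable state equation. A single growth estimate then applies whether or not the gain estimate is small infinitely often.
\end{enumerate}

Several ideas are borrowed. From~\cite{Liu26} we keep the plan of isolating the direction $\theta$, of working along times at which the gain estimate is wrong, and of extracting logarithmic information from an energy identity between two powers of $n$. The weights and the comparison with time $\sqrt n$ in Lemma~\ref{lem:matrix} also come from there. The energy identity goes back to Lai and Wei~\cite{LW82} and Guo~\cite{Guo95}. Lemma~\ref{lem:growth} condenses the method of Guo and Chen~\cite{GC91} and Guo's observation that a wrong gain estimate bounds the earlier regressors~\cite[Lemma~7.1]{Guo95}. The summation by parts is a weighted form of the martingale decomposition of a linear process~\cite{PS92}.

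Sections~\ref{sec:model} and~\ref{sec:main} state the problem and the theorem, and Section~\ref{sec:proof} contains the proof. Appendix~\ref{app:probability} proves the three known martingale estimates that we use.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm and its operator norm, $\norm v_H^2\triangleq v^THv$ and $\Delta v_t\triangleq v_{t+1}-v_t$. Sums and maxima over $t<n$ or $t\le n$ start at $t=0$. The relation $X\lesssim Y$ means that $X\le CY$ for all large $n$, in the semidefinite order for symmetric matrices, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants, including those in $O(\cdot)$, can depend on the sample path but never on a time index or a test vector. A relation holds \emph{along} an infinite set $\calS\subseteq\N$ if it holds as $n\to\infty$ in $\calS$.

\section{Problem Formulation}\label{sec:model}
The setting is that of~\cite[Section~2]{Liu26}.

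\subsection{Model and regulator}
With $d\triangleq p+q$ and
\[
 \theta\triangleq(-a_1,\ldots,-a_p,b_1,\ldots,b_q)^T,\qquad
 \ph_n\triangleq(y_n,\ldots,y_{n-p+1},u_n,\ldots,u_{n-q+1})^T,
\]
equation~\eqref{eq:plant} reads $y_{n+1}=\theta^T\ph_n+w_{n+1}$. The initial history is deterministic, and $w_n=0$ for $n\le0$. Starting from deterministic $\thh_0$ and $P_0>0$, the estimator is
\begin{equation}\label{eq:rls}
 \thh_{n+1}=\thh_n+\frac{P_n\ph_n}{1+\ph_n^TP_n\ph_n}(y_{n+1}-\thh_n^T\ph_n),\qquad
 P_{n+1}^{-1}=P_n^{-1}+\ph_n\ph_n^T.
\end{equation}
Given the reference $(y_n^*)_{n\ge1}$, the input $u_n$ solves the CE equation
\begin{equation}\label{eq:ce}
 \thh_n^T\ph_n=y_{n+1}^*.
\end{equation}
The coefficient of $u_n$ in~\eqref{eq:ce} is the gain estimate $\bhat_{1,n}$, which is entry $p+1$ of $\thh_n$.

\subsection{Assumptions}
Let $\F_n\triangleq\sigma(y_j^*,\,j\ge1;\ w_1,\ldots,w_n)$. In particular, the whole reference is $\F_0$-measurable.

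\begin{assumption}\label{ass:noise}
The sequence $(\ph_n)$ is adapted to $(\F_n)$. There are constants $\sigma^2>0$ and $\nu>2$ such that, almost surely, $\sup_n|y_n^*|<\infty$ and
\[
 \E[w_{n+1}\mid\F_n]=0,\quad \E[w_{n+1}^2\mid\F_n]=\sigma^2\quad(n\ge0),\qquad
 \sup_{n\ge0}\E[|w_{n+1}|^\nu\mid\F_n]<\infty.
\]
\end{assumption}

\begin{assumption}\label{ass:plant}
We have $B(z)\ne0$ for $|z|\le1$, and $A-1$ and $B$ are coprime. Moreover, $\deg(A-1)=p$ or $\deg B=q-1$, where $\deg0=-\infty$.
\end{assumption}

So that~\eqref{eq:ce} can always be solved, we also require
\begin{equation}\label{eq:well-defined}
 \Prob\{\bhat_{1,n}\ne0\text{ for all }n\ge0\}=1.
\end{equation}

\subsection{Control and identification objectives}
Let $\pi_n\triangleq\theta^T\ph_n$ be the predictable part of $y_{n+1}$, and let $\eps_n\triangleq\pi_n-y_{n+1}^*$ be the tracking residual. Put
\[
 R_n\triangleq\sum_{t<n}\eps_t^2,\qquad r_n\triangleq1+\sum_{t<n}\norm{\ph_t}^2,\qquad
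 E_n\triangleq\sum_{t<n}(y_{t+1}^*)^2.
\]
\emph{Stability} and \emph{optimal tracking} mean, respectively, that almost surely
\begin{equation}\label{eq:objectives}
 \sum_{t<n}(y_t^2+u_t^2)=O(n),\qquad
 \sum_{t=1}^n(y_t-y_t^*)^2=\sum_{t=1}^nw_t^2+o(n).
\end{equation}
\emph{Strong consistency} means that $\thh_n\to\theta$ almost surely.

\section{Main Results}\label{sec:main}

\begin{theorem}[{Liu~\cite[Theorem~3.1]{Liu26}}]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:plant} and condition~\eqref{eq:well-defined} hold. Then the regulator~\eqref{eq:rls}--\eqref{eq:ce} achieves
\[
 r_n=O(n),\qquad R_n=O(\log n)\as,
\]
and hence both objectives in~\eqref{eq:objectives}. If $d\ge2$, then also $\thh_n\to\theta$ almost surely.
\end{theorem}

The same argument determines the size of the information matrix and the leading term of $R_n$.

\begin{corollary}\label{cor:information}
If the hypotheses of Theorem~\ref{thm:main} hold and $d\ge2$, then almost surely
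\begin{gather*}
 v^TP_n^{-1}v\asymp(E_n+\log n)\norm v^2+n\operatorname{dist}(v,\R\theta)^2
 \quad\text{uniformly in }v\in\R^d,\\
 R_n\sim\sigma^2\{(d-1)\log n+\log(E_n+\log n)\}.
\end{gather*}
\end{corollary}

Both statements are proved in Section~\ref{sec:gain}.

\begin{remark}
Corollary~\ref{cor:information} recovers the matrix estimate of~\cite[Lemma~5.1]{Liu26} and the leading term in~\cite[Theorem~3.7]{Liu26}. Liu goes on to derive convergence rates, an error term for $R_n$ and limit distributions. We do not reprove those refinements.
\end{remark}

\section{Stability, Tracking and Consistency}\label{sec:proof}
The hypotheses of Theorem~\ref{thm:main} are in force throughout. Probability enters only through the following known estimates, which are proved in Appendix~\ref{app:probability}.

\begin{lemma}\label{lem:martingale}
Let $2/\nu<\gamma<1$, let $(c_t)$ be a real adapted sequence, and put $C_n\triangleq2+\sum_{t<n}c_t^2$. Almost surely,
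\begin{enumerate}
\item $\bigl(\sum_{t<n}c_tw_{t+1}\bigr)^2=O\bigl(C_n(\log C_n)^\gamma\bigr)$;
\item $\sum_{t<n}c_tw_{t+1}^2=(\sigma^2+o(1))\sum_{t<n}c_t+O(1)$, provided that $0\le c_t\le1$;
\item $\max_{t\le n}w_t^2=O(n^\gamma)$.
\end{enumerate}
\end{lemma}

Fix $\gamma\in(2/\nu,1)$. We apply Lemma~\ref{lem:martingale} finitely many times, and always to a sequence $(c_t)$ that does not depend on the horizon $n$. We fix a sample path on which these conclusions hold, the reference is bounded and no gain estimate vanishes. The rest of the argument is deterministic, so sets of times may depend on the path.

\subsection{LS identities and state equation}
Let $Q$ be the matrix $I_d$ with column $p+1$ deleted. Then $x_n\triangleq Q^T\ph_n$ is the regressor with $u_n$ deleted. The matrix $D\triangleq[\theta\ Q]$ is invertible because $b_1\ne0$, so we can write
\[
 \thh_n=s_n\theta+Q\ups_n,\qquad s_n=\bhat_{1,n}/b_1.
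\]
In these coordinates the regressor, the estimation error and the information matrix are
\[
 \psi_n\triangleq\binom{\pi_n}{x_n},\qquad
 \eta_n\triangleq\binom{s_n-1}{\ups_n},\qquad
 M_n\triangleq D^TP_n^{-1}D=M_0+\sum_{t<n}\psi_t\psi_t^T.
\]
Note that $\operatorname{tr}M_n\asymp r_n$. The upper left entry of $M_n$ is $\mu_n=\mu_0+\sum_{t<n}\pi_t^2$, with $\mu_0>0$. Equations~\eqref{eq:rls} and~\eqref{eq:ce} become
\begin{gather}
 s_n\pi_n+\ups_n^Tx_n=y_{n+1}^*,\qquad\text{equivalently}\qquad\eps_n=-\eta_n^T\psi_n,\label{eq:ce-new}\\
 \Delta\eta_n=M_{n+1}^{-1}\psi_n(\eps_n+w_{n+1}),\qquad
 M_n\eta_n=M_0\eta_0+\sum_{t<n}\psi_tw_{t+1}.\label{eq:ls-new}
\end{gather}
Put $h_t\triangleq\psi_t^TM_t^{-1}\psi_t$, so that $\psi_t^TM_{t+1}^{-1}\psi_t=h_t/(1+h_t)$ and $\det M_{t+1}=(1+h_t)\det M_t$. Finally, let
\[
 V_n\triangleq\norm{\eta_n}_{M_n}^2,\quad
 K_n\triangleq\sum_{t<n}\frac{\eps_t^2}{1+h_t},\quad
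 \Lambda_n\triangleq\sum_{t<n}\frac{h_t}{1+h_t},\quad
 L_n\triangleq\log(n+r_n).
\]

\begin{lemma}\label{lem:energy}
We have $V_n+K_n+\Lambda_n=O(L_n)$ and
\begin{gather}
 V_n+K_n=\sigma^2\Lambda_n+o(L_n),\label{eq:energy}\\
 \sum_{t<n}\norm{\Delta\eta_t}_{M_{t+1}}^2=O(L_n),\qquad
 \sum_{t<n}\Bigl(y_{t+1}^*-\frac{\pi_t}{1+h_t}\Bigr)^2=O(L_n).\label{eq:two-sums}
\end{gather}
\end{lemma}
\begin{proof}
First, $\Lambda_n\le\sum_{t<n}\log(1+h_t)=\log(\det M_n/\det M_0)=O(L_n)$. Expanding $\norm{\eta_t+\Delta\eta_t}_{M_{t+1}}^2$ by~\eqref{eq:ce-new} and~\eqref{eq:ls-new} gives
\[
 \Delta V_t=\frac{h_tw_{t+1}^2-\eps_t^2-2\eps_tw_{t+1}}{1+h_t}.
\]
Sum over $t<n$ and use Lemma~\ref{lem:martingale}(i),(ii) to get $V_n+K_n=\sigma^2\Lambda_n+o(L_n)+O(1+K_n^{2/3})$. Hence $V_n+K_n=O(L_n)$, and~\eqref{eq:energy} follows. The terms of the two sums in~\eqref{eq:two-sums} equal
\[
 \frac{h_t(\eps_t+w_{t+1})^2}{1+h_t}\qquad\text{and}\qquad
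 \Bigl(\frac{h_ty_{t+1}^*-\eps_t}{1+h_t}\Bigr)^2.
\]
The second sum is therefore $O(\Lambda_n+K_n)$. By Lemma~\ref{lem:martingale}(ii), the first is $O(L_n+HK_n)$ when it is taken over the times with $h_t\le H$.
\end{proof}

\begin{remark}\label{rem:restriction}
As the last line of the proof shows, the first bound in~\eqref{eq:two-sums} is established only with the sum restricted to the times at which $h_t\le H$, for an arbitrary fixed constant $H$. It is claimed only in this restricted form. It is used once, in Lemma~\ref{lem:lower}, on intervals where $h_t$ is uniformly bounded.
\end{remark}

From here until the proof of Theorem~\ref{thm:main}, let $d\ge2$. Then $A\ne1$, since otherwise Assumption~\ref{ass:plant} would force $B$ to be constant and $q=1$, unless $p\ge1$; in either case we have $p\ge1$, which is all that is needed below.

\begin{lemma}\label{lem:state}
There are a matrix $F$ of spectral radius less than one and vectors $f,g$ such that
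\begin{equation}\label{eq:state}
 x_{t+1}=Fx_t+g\pi_t+fw_{t+1},\qquad t\ge0,
\end{equation}
and $f,Ff,\ldots,F^{d-2}f$ span $\R^{d-1}$.
\end{lemma}
\begin{proof}
Each entry of $x_{t+1}$ is an entry of $x_t$, or $y_{t+1}=\pi_t+w_{t+1}$, or $u_t=(\pi_t-\theta^TQx_t)/b_1$. This gives~\eqref{eq:state}, with $f$ the first coordinate vector. On a trajectory of $x_{t+1}=Fx_t$, the outputs $y_1,y_2,\ldots$ vanish and $B(z)u_t=0$ for $t\ge p$. Since $B$ has no zero in the closed unit disc, every such trajectory tends to zero. So $F$ has spectral radius less than one.

On the trajectory that starts at $f$, we have $y_0=1$ and $B(z)u_t=a_{t+1}$, where $a_i=0$ for $i>p$. Thus, for $v\in\R^{d-1}$,
\[
 \sum_{t\ge0}(v^TF^tf)z^t=N_1+N_2\frac{A-1}{B},\qquad
 N_1\triangleq\sum_{i=1}^pv_iz^{i-1},\quad N_2\triangleq\sum_{i=1}^{q-1}v_{p+i}z^{i-1}.
\]
Suppose that this series vanishes, so that $N_1B=-N_2(A-1)$. By coprimeness, $A-1$ divides $N_1$ and $B$ divides $N_2$. If $\deg(A-1)=p$, then $N_1=0$ and hence $N_2=0$. If $\deg B=q-1$, then $N_2=0$ and hence $N_1=0$. So $v=0$, and the Cayley--Hamilton theorem completes the proof.
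\end{proof}

Since $\norm{F^k}$ decays geometrically, \eqref{eq:state} and Lemma~\ref{lem:martingale}(ii),(iii) give
\begin{equation}\label{eq:filter}
 \max_{t\le n}\norm{x_t}^2\lesssim n^\gamma+\max_{t<n}\pi_t^2,\qquad r_n\lesssim n+R_n.
\end{equation}

\subsection{Information lower bound}
Call an infinite set $\calS\subseteq\N$ \emph{tame} if $\max_{t<n}\pi_t^2=O(n^\gamma)$ along $\calS$. We have $h_t\le\norm{M_0^{-1}}\norm{\psi_t}^2$ and $R_n\le(1+\max_{t<n}h_t)K_n$. Hence~\eqref{eq:filter} and Lemma~\ref{lem:energy} give, in turn, the following bounds along a tame set:
\begin{equation}\label{eq:tame}
 \max_{t\le n}\norm{x_t}^2=O(n^\gamma),\quad L_n=O(\log n),\quad
 R_n=O(n^\gamma\log n),\quad r_n=O(n).
\end{equation}
The next lemma says that $M_n$ is then comparable to its diagonal, provided that enough of $\mu_n$ was collected by time $\sqrt n$.

\begin{lemma}\label{lem:matrix}
Let $\calS$ be tame, and suppose that $\min\{\mu_n,\log n\}\lesssim\mu_{\lceil\sqrt n\rceil}$ along $\calS$. Then, along $\calS$,
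\begin{equation}\label{eq:matrix}
 M_n\asymp\diag(\mu_n,nI_{d-1}),\qquad
 \mu_n(s_n-1)^2+n\norm{\ups_n}^2\asymp V_n=O\bigl((\log n)^\gamma\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We correlate the regressor with lagged noise. Fix $j\ge-1$. Since the reference is $\F_0$-measurable, Lemma~\ref{lem:martingale}(i) gives
\begin{equation}\label{eq:reference-noise}
 \sum_{t<n}y_{t+1}^*w_{t-j}=O\bigl(\sqrt{n\log n}\bigr).
\end{equation}
As $R_n=o(n)$, it follows by the Cauchy--Schwarz inequality that $\sum_{t<n}\pi_tw_{t-j}=o(n)$. Put $\Gamma_j\triangleq\sum_{t<n}x_tw_{t-j}$. Then $\Gamma_{-1}=o(n)$ by Lemma~\ref{lem:martingale}(i). For $j\ge0$, multiply~\eqref{eq:state} by $w_{t+1-j}$ and sum over $t<n$. The boundary term $x_nw_{n-j}$ is $O(n^\gamma)$, so
\[
 \Gamma_j=F\Gamma_{j-1}+f\sum_{t<n}w_{t+1-j}w_{t+1}+o(n).
\]
By Lemma~\ref{lem:martingale}, the last sum is $\sigma^2n+o(n)$ if $j=0$ and $o(n)$ if $j\ge1$. By induction, $\Gamma_j=\sigma^2nF^jf+o(n)$ for $0\le j\le d-2$.

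Now insert the weights $1/(1+h_t)$. They change $\Gamma_j$ by $O(n^\gamma\Lambda_n)=o(n)$. Using also~\eqref{eq:reference-noise} and the second bound in~\eqref{eq:two-sums}, we get
\[
 \sum_{t<n}\frac{\pi_tw_{t-j}}{1+h_t}=O\bigl(\sqrt{n\log n}\bigr),\qquad
 \sum_{t<n}\frac{x_tw_{t-j}}{1+h_t}=\sigma^2nF^jf+o(n).
\]
Let $\xi=(\alpha,v^T)^T$ with $\alpha\in\R$ and $v\in\R^{d-1}$. By the Cauchy--Schwarz inequality, $\sum_{t<n}\xi^T\psi_tw_{t-j}/(1+h_t)=O(\sqrt n\,\norm\xi_{M_n})$. Therefore
\[
 n|v^TF^jf|\lesssim\sqrt n\,\norm\xi_{M_n}+|\alpha|\sqrt{n\log n}+o(n)\norm v,\qquad0\le j\le d-2.
\]
The vectors $F^jf$ span $\R^{d-1}$, so $n\norm v^2\lesssim\norm\xi_{M_n}^2+\alpha^2\log n$. Applied to $(0,v^T)^T$, this bound and the triangle inequality also give $n\norm v^2\lesssim\norm\xi_{M_n}^2+\alpha^2\mu_n$. By the hypothesis, with $m\triangleq\lceil\sqrt n\rceil$,
\[
 n\norm v^2\lesssim\norm\xi_{M_n}^2+\alpha^2\mu_m.
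\]
On the other hand, the triangle inequality for $\norm\cdot_{M_k}$ shows that
\begin{equation}\label{eq:triangle}
 \alpha^2\mu_k\lesssim\norm\xi_{M_n}^2+r_k\norm v^2,\qquad k\le n.
\end{equation}
Take $k=m$. Since $r_m\lesssim m+R_n=o(n)$, we obtain $n\norm v^2\lesssim\norm\xi_{M_n}^2$. Then $k=n$ in~\eqref{eq:triangle} gives $\alpha^2\mu_n\lesssim\norm\xi_{M_n}^2$. This proves the lower bound on $M_n$, and the upper bound follows from $r_n=O(n)$. Finally, by~\eqref{eq:ls-new} and Lemma~\ref{lem:martingale}(i),
\[
 V_n=\norm{M_n\eta_n}_{M_n^{-1}}^2\lesssim
 1+\frac1{\mu_n}\Bigl(\sum_{t<n}\pi_tw_{t+1}\Bigr)^2+\frac1n\Bigl\lVert\sum_{t<n}x_tw_{t+1}\Bigr\rVert^2
 \lesssim(\log n)^\gamma.\qedhere
\]
\end{proof}

The next lemma is the main step. Learning $d-1$ directions costs residual energy of order $\log n$. If $\pi_t$ did not carry this energy, then the reference would have to imitate the noise-driven signal $\ups_t^Tx_t$, which a reference fixed in advance cannot do.

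\begin{lemma}\label{lem:lower}
Along the full sequence, $\mu_n\gtrsim\log n$.
\end{lemma}
\begin{proof}
Suppose that $\liminf\mu_n/\log n=0$. Then infinitely many $n$ satisfy
\[
 \frac{\mu_n}{\log n}=\min_{2\le t\le n}\frac{\mu_t}{\log t}.
\]
Let $n\to\infty$ through these times, so that $\mu_n=o(\log n)$. Put $m\triangleq\lceil\sqrt n\rceil$, and write $\sum'$ for a sum over $m\le t<n$. For $m\le t\le n$, the choice of $n$ gives
\[
 \mu_t\le\mu_n\le4\mu_{\lceil\sqrt t\rceil}\le4\mu_t,\qquad \mu_t=O(\log t).
\]
So the union of the intervals $[m,n]$ is tame and satisfies the hypothesis of Lemma~\ref{lem:matrix}. By~\eqref{eq:tame} and~\eqref{eq:matrix}, $L_n=O(\log n)$ and, uniformly for $m\le t\le n$,
\begin{equation}\label{eq:window}
 \begin{gathered}
 M_t\asymp\diag(\mu_n,tI_{d-1}),\qquad \norm{x_t}^2\lesssim t^\gamma,\\
 \mu_n(s_t-1)^2+t\norm{\ups_t}^2\lesssim V_t=o(\log n).
 \end{gathered}
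\end{equation}
We estimate $\Sigma\triangleq\sum'y_{t+1}^*\ups_t^Tx_t$ in two ways.

\emph{Lower bound.} For $m\le t<n$, we have $h_t\lesssim\pi_t^2/\mu_n+\norm{x_t}^2/t\lesssim1$. Hence
\[
 \Lambda_n-\Lambda_m\asymp\log\frac{\det M_n}{\det M_m}=(d-1)\log\frac nm+O(1)\asymp\log n.
\]
Subtracting~\eqref{eq:energy} at $m$ from~\eqref{eq:energy} at $n$ gives $\sum'\eps_t^2\asymp K_n-K_m\asymp\log n$. By~\eqref{eq:ce-new},
\[
 y_{t+1}^*=-\eps_t+\pi_t,\qquad \ups_t^Tx_t=-\eps_t-(s_t-1)\pi_t.
\]
Both $\sum'\pi_t^2\le\mu_n$ and, by~\eqref{eq:window}, $\sum'(s_t-1)^2\pi_t^2$ are $o(\log n)$. Therefore
\begin{equation}\label{eq:sigma-large}
 \Sigma={\sum}'\eps_t^2+o(\log n)\gtrsim\log n.
\end{equation}

\emph{Upper bound.} The matrices $Y_t\triangleq\sum_{k\ge0}y_{t+1+k}^*F^k$ are bounded and $\F_0$-measurable. The second bound in~\eqref{eq:two-sums} gives $E_n\lesssim\mu_n+L_n\lesssim\log n$, so
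\begin{equation}\label{eq:Y}
 \sum_{t\le n}\norm{Y_t}^2\lesssim\sum_{k\ge0}\norm{F^k}E_{n+k+1}\lesssim1+E_n\lesssim\log n.
\end{equation}
Since $y_{t+1}^*I_{d-1}=Y_t-Y_{t+1}F$, equation~\eqref{eq:state} gives
$y_{t+1}^*x_t=-\Delta(Y_tx_t)+Y_{t+1}(g\pi_t+fw_{t+1})$. Summation by parts yields
\begin{align*}
 \Sigma={}&\bigl(\ups_m^TY_mx_m-\ups_n^TY_nx_n\bigr)+{\sum}'(\Delta\ups_t)^TY_{t+1}x_{t+1}\\
 &+{\sum}'\ups_t^TY_{t+1}g\,\pi_t+{\sum}'\ups_t^TY_{t+1}f\,w_{t+1}.
\end{align*}
By~\eqref{eq:window}, $\norm{\ups_t}$ and $\norm{\ups_t}\norm{x_t}$ tend to zero uniformly on $[m,n]$, so the boundary term is $o(1)$. Also
\[
 \norm{\Delta\ups_t}\norm{x_{t+1}}\lesssim m^{(\gamma-1)/2}\norm{\Delta\eta_t}_{M_{t+1}},\qquad m\le t<n.
\]
Since $h_t$ is bounded here, $\sum'\norm{\Delta\eta_t}_{M_{t+1}}^2=O(\log n)$ by~\eqref{eq:two-sums} and Remark~\ref{rem:restriction}. By~\eqref{eq:Y} and the Cauchy--Schwarz inequality, the first sum is thus $O(m^{(\gamma-1)/2}\log n)$ and the second is $O(\sqrt{\mu_n\log n})$. For the third, apply Lemma~\ref{lem:martingale}(i) at times $m$ and $n$ to the adapted sequence
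\[
 c_t\triangleq\ups_t^TY_{t+1}f\,\one\{\norm{\ups_t}\le1\}.
\]
The indicator equals one on $[m,n]$ for large $n$, and $C_n=O(\log n)$ by~\eqref{eq:Y}. So the third sum is $O((\log n)^{2/3})$. Altogether $\Sigma=o(\log n)$, which contradicts~\eqref{eq:sigma-large}.
\end{proof}

\subsection{Gain convergence}\label{sec:gain}
By Lemmas~\ref{lem:matrix} and~\ref{lem:lower}, \eqref{eq:matrix} holds and $\eta_n\to0$ along every tame set. It remains to find a suitable one. Let $\calB\triangleq\{n:|s_n|\le1/2\}$. Put $\calN\triangleq\calB$ if $\calB$ is infinite, and $\calN\triangleq\N$ otherwise.

\begin{lemma}\label{lem:growth}
The set $\calN$ is tame.
\end{lemma}
\begin{proof}
All estimates are uniform in $t<n$, with $n\in\calN$. We claim that
\begin{equation}\label{eq:crude}
 \norm{\psi_t}\lesssim\sqrt{L_n}\,(1+\norm{x_t}).
\end{equation}
For $k\le n$, Lemma~\ref{lem:energy} and $M_k\succeq M_0$ give $\norm{\ups_k}^2\lesssim V_k\lesssim L_n$. If $\calB$ is finite, then $\inf_t|s_t|>0$ by~\eqref{eq:well-defined}, and~\eqref{eq:crude} follows on solving~\eqref{eq:ce-new} for $\pi_t$. If $n\in\calB$, then $|s_n-1|\ge1/2$, and~\eqref{eq:crude} follows from
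\[
 \bigl((s_n-1)\pi_t+\ups_n^Tx_t\bigr)^2=(\eta_n^T\psi_t)^2\le V_n.
\]

The numbers $\delta_t\triangleq\operatorname{tr}(M_t^{-1}-M_{t+1}^{-1})\ge0$ are summable, and
\[
 h_t=\psi_t^TM_{t+1}^{-1}\psi_t+\psi_t^T(M_t^{-1}-M_{t+1}^{-1})\psi_t\le1+\delta_t\norm{\psi_t}^2.
\]
With $\kappa_t\triangleq|\eps_t|\sqrt{\delta_t/(1+h_t)}$, this gives $|\eps_t|\le\sqrt{2K_n}+\kappa_t\norm{\psi_t}$. By~\eqref{eq:crude},
\begin{equation}\label{eq:pi-bound}
 |\pi_t|\lesssim\sqrt{L_n}+\kappa_t\sqrt{L_n}\,(1+\norm{x_t}).
\end{equation}
For each fixed $T$ we have $\sum_{T\le t<n}\kappa_t\le(K_n\sum_{t\ge T}\delta_t)^{1/2}$. Hence $\sum_{t<n}\kappa_t=o(\sqrt{L_n})$.

Choose $\rho\in(0,1)$ and a norm with $|Fx|_*\le\rho|x|_*$ for all $x$. Put $X_t\triangleq1+|x_t|_*$ and $W_n\triangleq\max_{t\le n}|w_t|$. By~\eqref{eq:state} and~\eqref{eq:pi-bound},
\[
 X_{t+1}\le\rho\bigl(1+C\kappa_t\sqrt{L_n}\bigr)X_t+C\bigl(\sqrt{L_n}+W_n\bigr),
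 \qquad\prod_{t<n}\bigl(1+C\kappa_t\sqrt{L_n}\bigr)=e^{o(L_n)}.
\]
Iteration gives $\max_{t\le n}X_t\le e^{o(L_n)}(1+W_n)$. Take $\gamma'\in(2/\nu,\gamma)$. By~\eqref{eq:crude} and Lemma~\ref{lem:martingale}(iii),
\[
 \max_{t<n}\norm{\psi_t}^2\le e^{o(L_n)}n^{\gamma'}.
\]
In particular $e^{L_n}=n+r_n\le e^{o(L_n)}n^2$, so $L_n=O(\log n)$. The maximum is therefore at most $n^{\gamma'+o(1)}=O(n^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d\ge2$. Since $\calN$ is tame, $s_n\to1$ along $\calN$. This is impossible if $\calN=\calB$, so $\calN=\N$. Thus~\eqref{eq:tame} and~\eqref{eq:matrix} hold along the full sequence. They give $r_n=O(n)$ and $\ups_n^Tx_n\to0$, and with Lemma~\ref{lem:lower} they give $\thh_n\to\theta$. By~\eqref{eq:ce-new}, $\pi_n$ is bounded, so
\begin{equation}\label{eq:h}
 h_n\lesssim\frac{\pi_n^2}{\mu_n}+\frac{\norm{x_n}^2}{n}\longrightarrow0.
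\end{equation}

Let $d=1$, so that $\psi_n=\pi_n$ and $M_n=\mu_n$. If $\mu_n$ is bounded, then so is $\pi_n$. If $\mu_n\to\infty$, then $s_n\to1$ by~\eqref{eq:ls-new} and Lemma~\ref{lem:martingale}(i), and $\pi_n=y_{n+1}^*/s_n$ is again bounded. Hence $r_n=O(n)$ and $h_n\le\pi_n^2/\mu_0=O(1)$.

For every $d$, we now have $R_n\le(1+\sup_th_t)K_n=O(\log n)$ by Lemma~\ref{lem:energy}. Stability follows from $r_n=O(n)$, $y_{t+1}=\pi_t+w_{t+1}$ and $\sum_{t\le n}w_t^2=O(n)$. Optimal tracking follows from $y_{t+1}-y_{t+1}^*=\eps_t+w_{t+1}$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:information}]
Since $\pi_t=y_{t+1}^*+\eps_t$, $R_n=O(\log n)$ and $\mu_n\gtrsim\log n$, we have $\mu_n\asymp E_n+\log n=O(n)$. For $v=\alpha\theta+Qv'$, we have $\norm v^2\asymp\alpha^2+\norm{v'}^2$ and $\operatorname{dist}(v,\R\theta)\asymp\norm{v'}$. So the first claim restates the matrix estimate in~\eqref{eq:matrix}. By~\eqref{eq:energy}, \eqref{eq:matrix} and~\eqref{eq:h},
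\[
 R_n\sim K_n\sim\sigma^2\Lambda_n\sim\sigma^2\log\det M_n
 =\sigma^2\{(d-1)\log n+\log\mu_n\}+O(1).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of Section~\ref{sec:model} and for $d\ge2$, Liu's theorem reduces to two facts. The estimate converges to $\theta$ along every tame set of times. The times at which the gain estimate is small form a tame set if there are infinitely many of them, and otherwise $\N$ is tame. Coprimeness and the degree condition serve only to ensure that the noise excites the whole state in Lemma~\ref{lem:state}. The proof depends on this property and does not cover plants without it.

\appendix
\section{Probability Estimates}\label{app:probability}
We use two standard facts about a martingale difference sequence $(Z_{t+1},\F_{t+1})$. The Burkholder--Rosenthal inequality~\cite[Theorem~2.11]{HH80} gives, for $\nu\ge2$ and a constant $c(\nu)$,
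\[
 \E\sup_n\Bigl|\sum_{t<n}Z_{t+1}\Bigr|^\nu\le
 c(\nu)\,\E\Bigl[\Bigl(\sum_{t\ge0}\E[Z_{t+1}^2\mid\F_t]\Bigr)^{\nu/2}+\sum_{t\ge0}|Z_{t+1}|^\nu\Bigr].
\]
Chow's theorem~\cite[Theorem~2.17]{HH80} states that, for $1\le\beta\le2$, the series $\sum_tZ_{t+1}$ converges almost surely on the event $\{\sum_t\E[|Z_{t+1}|^\beta\mid\F_t]<\infty\}$. Bounds of the type in Lemma~\ref{lem:martingale}(i) are due to Wei~\cite{Wei85}, and parts (ii) and (iii) are classical.

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
(i) It suffices to work on the event $\{\sup_t\E[|w_{t+1}|^\nu\mid\F_t]\le N\}$ for each integer $N$. Multiplying $c_t$ by $\one\{\E[|w_{t+1}|^\nu\mid\F_t]\le N\}$ changes nothing on this event, so we may assume that $c_t=0$ whenever that conditional moment exceeds $N$. For $k\ge1$, the coefficients $c_t\one\{C_{t+1}\le2^k\}$ are adapted, and their squares sum to at most $2^k$. Put
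\[
 G_k\triangleq\sup_n\Bigl|\sum_{t<n}c_t\one\{C_{t+1}\le2^k\}w_{t+1}\Bigr|.
\]
The Burkholder--Rosenthal inequality gives $\E G_k^\nu\le c(\nu)(\sigma^\nu+N)2^{k\nu/2}$. Since $\gamma\nu/2>1$, the sum $\sum_k(G_k^2/(2^kk^\gamma))^{\nu/2}$ has finite expectation. Hence $\sup_kG_k^2/(2^kk^\gamma)<\infty$ almost surely. Now take $k=\lceil\log_2C_n\rceil$.

(ii) Put $S_t\triangleq1+\sum_{j\le t}c_j$ and $\beta\triangleq\min\{2,\nu/2\}>1$. Then
\[
 \sum_t(c_t/S_t)^\beta\le\sum_tc_tS_t^{-\beta}\le\int_1^\infty u^{-\beta}\,du<\infty.
\]
By Chow's theorem, $\sum_tc_t(w_{t+1}^2-\sigma^2)/S_t$ converges almost surely. Apply Kronecker's lemma if $S_t\to\infty$, and Abel's test if $S_t$ is bounded.

(iii) By Markov's inequality, $\sum_{t\ge1}\Prob\{w_{t+1}^2>t^\gamma\mid\F_t\}\lesssim\sum_{t\ge1}t^{-\gamma\nu/2}<\infty$ almost surely. The conditional Borel--Cantelli lemma gives the claim.
\end{proof}

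\section*{Two corrections to Section~\ref{sec:proof}}
Two auxiliary statements above are worded too broadly. Neither correction affects Theorem~\ref{thm:main} or Corollary~\ref{cor:information}.
\begin{enumerate}
\item The first bound in~\eqref{eq:two-sums} should read
\[
 \sum_{t<n}\one\{h_t\le H\}\norm{\Delta\eta_t}_{M_{t+1}}^2=O(L_n)\qquad\text{for each fixed }H.
\]
As noted in Remark~\ref{rem:restriction}, this is the form that is proved and the only form that is used.
\item The sentence before Lemma~\ref{lem:state} should assert only that $p\ge1$, and not that $A\ne1$. Indeed, if $p=0$, then $A-1=0$, coprimeness makes $B$ constant, and the degree condition gives $q=1$, so $d=1$. The case $A=1$, $p\ge1$, $q=1$ is allowed, and the proof of Lemma~\ref{lem:state} covers it through the alternative $\deg B=q-1$.
\end{enumerate}
\end{document}
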